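# Defensive priors for incomplete models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incomplete model is a compact convex set of probability measures on infinite sequences of observations. Given countably many such models, Kosoy constructed forecasts that approach every true model in the Kantorovich–Rubinstein metric. This left open whether one can have convergence in total variation, as in the Blackwell–Dubins theorem. We show that one can. When the observations are discrete, ordinary Bayesian conditioning suffices: it is possible to choose one representative from each model so that their mixture merges with the representative of every true model. This holds almost surely under every measure in the model, including those singular to the mixture. The representatives are obtained by defensive forecasting in a linear protocol. As an application, we show that for a continuous σ-compact family of discrete processes a suitable prior removes the exceptional set from Doob's consistency theorem.

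## 1 Introduction

Blackwell and Dubins [2] showed that a Bayesian who mixes countably many hypotheses, one of them true, eventually predicts the whole future correctly. Her conditional distributions merge with the true ones in total variation. Each hypothesis, however, has to be a complete probability measure. A hypothesis such as "every second observation is a fair coin toss" specifies only a convex set of measures, and usually no measure dominates this set. The most one can ask is that the forecasts should come to agree with what the hypothesis does say.

This problem was studied by Kosoy [10], who built on the markets of [7]. For countably many such *incomplete models* she constructed forecasts whose distance from every true model tends to zero. The distance is the Kantorovich–Rubinstein metric, with a normalization fixed in advance for each round, and the forecasts of different rounds need not be related by conditioning. As she points out, this convergence is weaker than that of Blackwell and Dubins. To our knowledge it has remained the strongest result of its kind.

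In this paper we obtain convergence in total variation. For a finite or countable observation space, the forecasts can even be the conditional distributions of a single prior (Theorem 3 in §6). For a compact metric observation space, as in [10], we obtain it without this extra property (Theorem 6 in §7). Theorem 3 also yields priors whose posteriors are consistent at every parameter value.

Our tool is the theorem of Vovk, Nouretdinov, Takemura and Shafer [15] that in a linear protocol Forecaster can defend himself against any continuous strategy for Skeptic. In §3 we use it in a game where a forecast is a choice of one measure from each model. The obstacle is that the distance between two opinions about the infinite future is discontinuous, since a disagreement can recede to infinity and vanish in the limit. We therefore charge Forecaster for the information that the data carry about the index of the model. In §4 we show that no information is lost in the limit, provided Skeptic's late bets cost at most half of the late information. In §5 we express the Blackwell–Dubins theorem by bets of this kind.

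Several ingredients have precedents. Choosing an entire measure by a fixed-point argument against a test is Levin's idea [11]. Composite hypotheses are represented by single measures in the theories of least favourable pairs [9] and information projections [8]. Bounds on cumulative one-step errors for convex models, similar to (8) below, are obtained in [1]. For families whose members can themselves be predicted in total variation, the existence of a Bayesian predictor is due to Ryabko [12].

## 2 Forecasting with incomplete models

Until §7, the *observation space* $\mathbf Y$ is finite or countable, with the discrete topology. Let $\Omega:=\mathbf Y^\infty$, and let $\omega^n$ be the first $n$ terms of $\omega\in\Omega$. A *history* is a finite sequence $h\in\mathbf Y^*$. Its length is $|h|$, and $u\preceq h$ means that $u$ is a prefix of $h$.

Let $\mathcal P$ be the set of probability measures on $\Omega$. For $Q\in\mathcal P$, we write $Q(h)$ for the probability that $\omega$ begins with $h$. If $Q(h)>0$, then $Q^h\in\mathcal P$ is the conditional distribution of the observations following $h$. We give $\mathcal P$ the weak topology, in which $Q_i\to Q$ means $Q_i(h)\to Q(h)$ for all $h$. The total variation distance is
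$$\|Q-R\|:=\sup_E|Q(E)-R(E)|.$$

A *model* is a non-empty compact convex set $M\subseteq\mathcal P$. For finite $\mathbf Y$, compact is the same as closed. We are given models $M_1,M_2,\ldots$ (repetitions are allowed) and consider the following protocol.

> FOR $n=0,1,\ldots$:
>
> &emsp;Forecaster announces $F_n\in\mathcal P$, his forecast for $(y_{n+1},y_{n+2},\ldots)$.
>
> &emsp;Reality announces $y_{n+1}\in\mathbf Y$.
>
> END FOR

Put $M(h):=\{Q^h\mid Q\in M,\ Q(h)>0\}$, and let $\operatorname{dist}$ denote total variation distance to a set. Forecaster's goal is
$$\operatorname{dist}\bigl(F_n,M_k(\omega^n)\bigr)\to0\qquad P\text{-a.s., for all $k$ and all } P\in M_k.\tag{1}$$
Three special cases are worth keeping in mind.

### Complete models

If each $M_k$ consists of one measure, any mixture with positive weights achieves (1), by the Blackwell–Dubins theorem.

### Partly specified sequences

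Let $\mathbf Y=\{0,1\}$, and let $M_1$ consist of all measures under which every even-numbered bit is 0. Let $M_2=\{\nu_2\}$, where $\nu_2$ makes the bits independent, the odd ones equal to 1 with probability $0.99$ and the even ones equal to 0 with probability $0.9$.

Suppose we represent $M_1$ by the measure with independent fair odd bits and mix it with $\nu_2$. On the sequence $1010\ldots$ the posterior concentrates on $\nu_2$, so (1) fails although $M_1$ is true. The representative of a model has to take the other models into account.

### Statistical models

Let $\theta\mapsto P_\theta\in\mathcal P$ be continuous on a non-empty compact metric space $C$. The mixtures $\int P_\theta\,\Pi(\mathrm d\theta)$, where $\Pi$ ranges over the priors on $C$, form a model, being a continuous affine image of a compact convex set. Choosing a representative amounts to choosing a prior.

## 3 A linear protocol for representatives

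Fix weights $w_k>0$ with
$$\sum_kw_k=1,\qquad H:=\sum_kw_k\ln\frac1{w_k}<\infty;$$
for example, $w_k=1/(k(k+1))$.

Let $\mathbf T_k$ be the set of histories that have positive probability under some element of $M_k$. A countable mixture of elements of $M_k$ belongs to $M_k$, so some $\rho_k\in M_k$ is positive on all of $\mathbf T_k$. Set
$$\mathbf K:=\prod_k\Bigl(\tfrac12\rho_k+\tfrac12M_k\Bigr),\qquad \mathbf A:=\{(k,h)\mid h\in\mathbf T_k\}.$$
The set $\mathbf K$ is convex, compact and metrizable. Each $\nu=(\nu_k)\in\mathbf K$ satisfies $\nu_k\in M_k$ and $\nu_k(h)\ge\rho_k(h)/2>0$ on $\mathbf T_k$. Its *mixture* is $\xi:=\sum_kw_k\nu_k$.

We use relative entropy over the first $m$ observations,
$$D_m(Q\,\|\,R):=\sum_{|h|=m}Q(h)\ln\frac{Q(h)}{R(h)},\qquad D_\infty:=\sup_mD_m.$$
For $\nu\in\mathbf K$, $(k,h)\in\mathbf A$ and $|h|\le m\le\infty$, put
$$d_k(h,m;\nu):=D_{m-|h|}\bigl(\nu_k^h\,\|\,\xi^h\bigr).$$
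This measures how far $\nu_k$ and $\xi$ disagree, after $h$, about the observations up to time $m$. For $0\le m\le\infty$, put
$$I_{k,m}(\nu):=D_m(\nu_k\,\|\,\xi),\qquad J_m(\nu):=\sum_kw_kI_{k,m}(\nu),\qquad J:=J_\infty.$$
Thus $J$ is the mutual information between the index $k$ and the data. The elementary properties of these quantities are collected in Lemma 2 in the appendix.

> **Representation Game**
>
> **Players:** Skeptic, Forecaster, Reality
>
> **Parameter:** a finite set $A\subseteq\mathbf A$
>
> **Protocol:**
>
> &emsp;Skeptic announces continuous functions $s_k(h;\cdot):\mathbf K\to[0,1]$ for $(k,h)\in A$.
>
> &emsp;Forecaster announces $\nu\in\mathbf K$.
>
> &emsp;Reality announces $\mu\in\mathbf K$.

Skeptic's gain is
$$\sum_{(k,h)\in A}w_k\,s_k(h;\nu)\bigl(\mu_k(h)-\nu_k(h)\bigr)+J(\nu)-J(\mu).\tag{2}$$
Intuitively, Skeptic buys tickets on the histories $h$ at the prices set by the representatives. The last two terms penalize Forecaster for choosing representatives that disagree more than Reality's do.

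**Lemma 1.** *Forecaster has a move making (2) non-positive for all $\mu\in\mathbf K$.*

**Proof.** One round of Theorem 1 of [15] states the following. If $\mathbf F$ is a non-empty compact convex subset of a Hilbert space $\mathbf L$ and $S:\mathbf F\to\mathbf L$ is continuous, then some $f\in\mathbf F$ satisfies $\langle S(f),y-f\rangle\le0$ for all $y\in\mathbf F$.

Choose $c_{k,h}>0$ with $\sum_{\mathbf A}c_{k,h}^2<\infty$. The map $\iota(\nu):=(c_{k,h}\nu_k(h))$ is an affine homeomorphism of $\mathbf K$ onto a subset of $\ell^2(\mathbf A)$. Let $\mathbf L:=\ell^2(\mathbf A)\oplus\mathbb R$ and
$$\mathbf F:=\{(\iota(\nu),r)\mid\nu\in\mathbf K,\ J(\nu)\le r\le H\}.$$
By Lemma 2(b), $\mathbf F$ is non-empty, compact and convex.

Define $S(\iota(\nu),r)$ to have coordinates $w_ks_k(h;\nu)/c_{k,h}$ on $A$, coordinates 0 on $\mathbf A\setminus A$, and last coordinate $-1$. This map is continuous. Let $f=(\iota(\nu),r)$ be the resulting point and take $y=(\iota(\mu),J(\mu))$. We obtain that (2) is non-positive with $r$ in place of $J(\nu)$, and $r\ge J(\nu)$. ∎

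## 4 Meta-theorem

A *system of stakes* is a family of continuous functions $s^T_k(h;\cdot):\mathbf K\to[0,1]$, indexed by $(k,h)\in\mathbf A$ and a *horizon* $T=1,2,\ldots$. It is *affordable* if, for all $T$, $k$, $\nu$ and $t=0,1,\ldots$,
$$\sum_{h\in\mathbf T_k,\ |h|\ge t}\nu_k(h)\,s_k^T(h;\nu)\le\tfrac12\bigl(I_{k,\infty}(\nu)-I_{k,t}(\nu)\bigr).\tag{3}$$
Inequality (3) is a law of probability for the representative $\nu_k$. The next theorem transfers it to all of $M_k$ and shows that no information escapes to infinity.

**Theorem 1.** *For every affordable system of stakes there are $\nu\in\mathbf K$ and $\nu^{(T)}\in\mathbf K$, with $T$ running through an infinite set of horizons, such that*
$$\nu^{(T)}\to\nu,\qquad J(\nu^{(T)})\to J(\nu),\tag{4}$$
*and, for all $k$ and all $P\in M_k$,*
$$\sum_{h\in\mathbf T_k}P(h)\,\liminf_T s_k^T(h;\nu^{(T)})\le2\Bigl(1+\ln\frac1{w_k}\Bigr).\tag{5}$$

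**Proof.** Choose finite sets $A_T$ increasing to $\mathbf A$. Let $\nu^{(T)}$ be the move given by Lemma 1 for $A_T$ and the stakes $s^T$. Passing to a subsequence, we may assume that $\nu^{(T)}\to\nu$ and $J(\nu^{(T)})\to L\in[0,H]$.

First let Reality reply with $\mu=\nu$. Fix $t$ and split the sum in (2) into the terms with $|h|<t$ and those with $|h|\ge t$. Using $s\le1$ for the former, and $s\ge0$ and (3) for the latter, we get
$$J(\nu^{(T)})-J(\nu)\le\sum_kw_k\sum_{|h|<t}\bigl|\nu_k^{(T)}(h)-\nu_k(h)\bigr|+\tfrac12\bigl(J(\nu^{(T)})-J_t(\nu^{(T)})\bigr).$$
Each inner sum is at most $2t$ and tends to 0 by Scheffé's lemma, so the double sum tends to 0. Since $J_t$ is continuous,
$$L-J(\nu)\le\tfrac12\bigl(L-J_t(\nu)\bigr).$$
Letting $t\to\infty$ gives $L\le J(\nu)$. Lower semicontinuity gives $L\ge J(\nu)$, and (4) follows.

Next fix $k$ and $P\in M_k$. Let Reality reply with $\mu_k=\frac12\rho_k+\frac12P$ and $\mu_j=\nu_j^{(T)}$ for $j\ne k$. Write $s(h)$ for $s_k^T(h;\nu^{(T)})$ and sum over those $h$ for which $(k,h)\in A_T$. Lemmas 1 and 2(c) give
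$$\sum_hs(h)\mu_k(h)\le\sum_hs(h)\nu_k^{(T)}(h)+1+\ln\frac1{w_k}-I_{k,\infty}(\nu^{(T)}).$$
By (3) with $t=0$, the right-hand side is at most $1+\ln(1/w_k)$. Since $\mu_k\ge P/2$, Fatou's lemma yields (5). ∎

## 5 A law of merging

The expected number of times at which two opinions about the infinite future differ has no uniform bound, since one distant disagreement can remain visible for arbitrarily long. We therefore count only disagreements that do not overlap.

Fix $k$, $\nu\in\mathbf K$, a level $\epsilon>0$ and a horizon $T\le\infty$. We define *disputes* by induction on the length of $h\in\mathbf T_k$. A dispute is opened at $h$ if both of the following hold:

- $|h|<T$ and $d_k(h,T;\nu)>\epsilon$;
- $d_k(u,|h|;\nu)>\epsilon$ for every proper prefix $u$ of $h$ at which a dispute is opened.

The *deadline* $m(h)$ of this dispute is the least finite $m$ with $d_k(h,m;\nu)>\epsilon$. It exists also when $T=\infty$. The second condition says that the deadlines of all earlier disputes have been reached.

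Let $\chi^T_{k,\epsilon}(h;\nu)$ be 1 if a dispute is opened at $h$, and 0 otherwise. Define the squared one-step error
$$e_k(h;\nu):=\Bigl(\tfrac12\sum_{y\in\mathbf Y}\bigl|\nu_k^h(y)-\xi^h(y)\bigr|\Bigr)^2$$
and, for $T\le\infty$,
$$s_k^T(h;\nu):=\tfrac12e_k(h;\nu)+\tfrac14\int_0^1\epsilon\,\chi^T_{k,\epsilon}(h;\nu)\,\mathrm d\epsilon.\tag{6}$$

**Theorem 2.** *The functions (6) have the following properties.*

*(a) For finite $T$ they form an affordable system of stakes.*

*(b) If (4) holds, then $s_k^T(h;\nu^{(T)})\to s_k^\infty(h;\nu)$ for all $(k,h)\in\mathbf A$.*

*(c) If all prefixes of $\omega$ are in $\mathbf T_k$ and $\sum_ns_k^\infty(\omega^n;\nu)<\infty$, then $d_k(\omega^n,\infty;\nu)\to0$.*

**Proof.** (a) The values of (6) lie in $[0,1]$, and $e_k(h;\cdot)$ is continuous by Scheffé's lemma. For $T\le|h|$ the integral vanishes. For $T>|h|$, the indicator $\chi^T_{k,\epsilon}(h;\nu)$ is a Boolean function, the same for all such $T$, of the finitely many comparisons
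$$d_k(u,m;\nu)>\epsilon,\qquad u\preceq h,\quad m\in\{|u|,\ldots,|h|\}\cup\{T\}.$$
Whenever the numbers being compared with $\epsilon$ converge, the indicators converge for all but finitely many $\epsilon$, and so the integral in (6) converges. Together with Lemma 2(b), this proves continuity for finite $T$.

To prove (3), let $b_k(v):=\nu_k(v)\,d_k(v,|v|+1;\nu)\ge0$ for $v\in\mathbf T_k$. With a dispute opened at $h$ associate the block
$$B(h):=\{v\in\mathbf T_k\mid h\preceq v,\ |v|<m(h)\}.$$
By Lemma 2(a),
$$\sum_{v\in B(h)}b_k(v)=\nu_k(h)\,d_k(h,m(h);\nu)>\epsilon\,\nu_k(h).$$
Different disputes have disjoint blocks. This is clear if neither history is a prefix of the other. If $h$ is a proper prefix of $h'$, it follows from $|h'|\ge m(h)$. Therefore
$$\epsilon\sum_{|h|\ge t}\nu_k(h)\,\chi^T_{k,\epsilon}(h;\nu)\le\sum_{|v|\ge t}b_k(v)=I_{k,\infty}(\nu)-I_{k,t}(\nu).$$
Pinsker's inequality gives $\nu_k(h)e_k(h;\nu)\le b_k(h)/2$. Hence each of the two terms of (6) contributes at most $\frac14(I_{k,\infty}-I_{k,t})$ to the left-hand side of (3).

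(b) By the first paragraph of the proof, it suffices to show that
$$d_k(u,T;\nu^{(T)})\to d_k(u,\infty;\nu)\qquad\text{for all }u\in\mathbf T_k.$$
For $|u|\le m\le T$, Lemma 2(a) and $\nu_k^{(T)}(u)\ge\rho_k(u)/2$ give
$$0\le d_k(u,T;\nu^{(T)})-d_k(u,m;\nu^{(T)})\le\frac{2\bigl(J(\nu^{(T)})-J_m(\nu^{(T)})\bigr)}{w_k\rho_k(u)}.$$
Let $T\to\infty$ with $m$ fixed. Then $d_k(u,m;\nu^{(T)})\to d_k(u,m;\nu)$, and by (4) the numerator tends to $2(J(\nu)-J_m(\nu))$. It remains to let $m\to\infty$.

(c) Suppose that $\limsup_nd_k(\omega^n,\infty;\nu)>\epsilon_0$, where $0<\epsilon_0<1$, and let $0<\epsilon<\epsilon_0$. If only finitely many disputes were opened along $\omega$, there would be a time $n$ beyond all their deadlines with $d_k(\omega^n,\infty;\nu)>\epsilon$. A further dispute would then be opened at $\omega^n$, a contradiction. So $\sum_n\chi^\infty_{k,\epsilon}(\omega^n;\nu)=\infty$ for all such $\epsilon$, and $\sum_ns_k^\infty(\omega^n;\nu)=\infty$. ∎

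**Remark.** Part (b) is the reason for including $J$ in (2). Without the second half of (4), the approximations $\nu^{(T)}$ could open a dispute whose deadline tends to infinity with $T$. It would block all later disputes and yet be invisible in the limit.

## 6 The defensive prior and its properties

We can now state the main result. The mixture $\xi$ that it provides will be called a *defensive prior*.

**Theorem 3.** *Let $M_1,M_2,\ldots$ be models, and let $w_k$ be positive weights summing to 1 with $\sum_kw_k\ln(1/w_k)<\infty$. There are $\nu_k\in M_k$ such that their mixture $\xi=\sum_kw_k\nu_k$ has the following properties, for every $k$ and every $P\in M_k$. With $P$-probability one, $\nu_k(\omega^n)>0$ for all $n$ and*
$$D_\infty\bigl(\nu_k^{\omega^n}\,\|\,\xi^{\omega^n}\bigr)\to0,\qquad\bigl\|\nu_k^{\omega^n}-\xi^{\omega^n}\bigr\|\to0.\tag{7}$$
*Moreover,*
$$\mathbb E_P\sum_{n=0}^\infty e_k(\omega^n;\nu)\le4\Bigl(1+\ln\frac1{w_k}\Bigr).\tag{8}$$
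*In particular, the forecasts $F_n:=\xi^{\omega^n}$ achieve (1).*

**Proof.** Apply Theorem 1 to the stakes (6), which are affordable by Theorem 2(a). Under $P\in M_k$, almost surely all $\omega^n$ belong to $\mathbf T_k$. By Theorem 2(b), inequality (5) becomes
$$\mathbb E_P\sum_{n=0}^\infty s_k^\infty(\omega^n;\nu)\le2\Bigl(1+\ln\frac1{w_k}\Bigr).$$
This implies (8) and shows that the sum is finite $P$-almost surely. Theorem 2(c) gives the first convergence in (7), and Pinsker's inequality gives the second. ∎

**Remark.** None of the three assumptions on the models can simply be dropped, even if we only ask for (1) with arbitrary forecasts. Take $\mathbf Y=\{0,1\}$.

- *Countability.* If every $\{\delta_\omega\}$ is a model, (1) fails on a sequence each of whose bits was given probability at most $1/2$.
- *Convexity.* The set of all point masses is compact, and (1) for this set requires $F_n$ to approach point masses on every sequence. This is incompatible with (1) for the model consisting of the fair-coin measure.
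- *Closedness.* Let $E$ be the set of sequences with finitely many ones. Consider the convex sets of measures concentrated on $E$ and on its complement. Then (1) would give $F_n(E)\to\mathbb I_E(\omega)$ for every $\omega$. But a pointwise limit of continuous functions on $\Omega$ has a point of continuity, and $\mathbb I_E$ has none.

### Posterior consistency

Doob [5] proved that if the parameter is a measurable function of the infinite sequence of observations, the posterior is consistent outside a set of parameters of prior probability zero. Freedman [6] showed that inconsistency can occur at points in the support of the prior, already for independent observations from a countable set. The usual remedy, going back to Schwartz [13], adds conditions on Kullback–Leibler neighbourhoods and tests. The next theorem needs no such conditions and allows arbitrary dependence.

**Theorem 4.** *Let $\Theta$ be a non-empty σ-compact metric space, and let $\theta\mapsto P_\theta\in\mathcal P$ be continuous. Suppose that some Borel $f:\Omega\to\Theta$ satisfies $P_\theta(f=\theta)=1$ for all $\theta$. Let $H_1,H_2,\ldots$ be closed subsets of $\Theta$. Then there is a prior $\Pi$ on $\Theta$ such that, for every $\theta\in\Theta$ and $P_\theta$-almost all $\omega$,*
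$$\Pi(U\mid\omega^n)\to1\quad\text{for all open }U\ni\theta,\qquad\Pi(H_i\mid\omega^n)\to\mathbb I_{H_i}(\theta)\quad\text{for all }i.$$

**Proof.** Write $\Theta$ as a union of compact sets $\Theta_j$. Let $B$ run over the sets $H_i$ and the closed balls with rational radii and centres in a countable dense set. Enumerate the non-empty sets $\Theta_j\cap B$ as $C_1,C_2,\ldots$, and let $M_k$ be the statistical model over $C_k$ described in §2.

Theorem 3 gives representatives $\nu_k=\int P_\theta\,\Pi_k(\mathrm d\theta)$ with $\Pi_k(C_k)=1$. Put $\Pi:=\sum_kw_k\Pi_k$. For $h\in\mathbf T_k$, the assumption on $f$ implies
$$\Pi(C_k\mid h)=\xi(f\in C_k\mid h),\qquad \nu_k(f\in C_k\mid h)=1.$$
Hence $\Pi(C_k\mid h)\ge1-\|\nu_k^h-\xi^h\|$.

By (7), $P_\theta$-almost surely $\Pi(C_k\mid\omega^n)\to1$ for all $C_k$ containing $\theta$. Every open $U\ni\theta$ and every $H_i\ni\theta$ contains such a $C_k$. If $\theta\notin H_i$, take $U=\Theta\setminus H_i$. ∎

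### Lévy's law throughout a model

Lévy's zero-one law for a measure $\nu$ holds $\nu$-almost surely. For countably many closed events, it can be made to hold almost surely under every element of a model.

**Theorem 5.** *Let $M$ be a model and let $E_1,E_2,\ldots$ be closed subsets of $\Omega$. There is $\nu\in M$ such that, for every $P\in M$ and $P$-almost all $\omega$,*
$$\nu(E_i\mid\omega^n)\to\mathbb I_{E_i}(\omega)\qquad\text{for all }i.$$

**Proof.** For positive integers $i$ and $r$, let
$$M_{i,r}:=\{Q\in\mathcal P\mid Q(E_i)=1\text{ and }Q\le rP\text{ for some }P\in M\}.$$
This set is convex. It is closed because $E_i$ is closed and $M$ is compact, and it is tight because $M$ is. By Prokhorov's theorem it is compact. Apply Theorem 3 to $M$ together with the non-empty $M_{i,r}$, and let $\nu$ be the representative of $M$.

If $P\in M$ and $P(E_i)>0$, then $P(\cdot\mid E_i)\in M_{i,r}$ for some $r$. So, $P$-almost surely on $E_i$, the mixture merges both with $\nu$ and with a measure concentrated on $E_i$. By the triangle inequality, $\nu(E_i\mid\omega^n)\to1$ there. Outside the closed set $E_i$ this conditional probability is eventually 0. ∎

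## 7 Compact observation spaces

Now let $\mathbf Y$ be a compact metric space, so that $\mathcal P$ is compact in the weak topology. (The space could depend on the round, with only notational changes.) A prior no longer determines its conditional distributions on null sets, so the conditional forms of the models are taken as given, as in [10].

A *conditional model* assigns to each history $h$ a non-empty closed convex set $M(h)\subseteq\mathcal P$. We require that
$$\overline M(h,g):=\max_{Q\in M(h)}\int g\,\mathrm dQ$$
be Borel in $h$ for every continuous $g:\Omega\to[0,1]$. A measure $P$ *agrees* with $M$ if, for each $n$, its conditional distribution $P^{\omega^n}$ belongs to $M(\omega^n)$ almost surely.

The forecasts in the next theorem need not be related by conditioning. This allows a more direct defence: Forecaster discounts the models against which Skeptic has made money.

**Theorem 6.** *For any conditional models $M_1,M_2,\ldots$, Forecaster has a strategy such that, for every $k$ and every $P$ agreeing with $M_k$,*
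$$\operatorname{dist}\bigl(F_n,M_k(\omega^n)\bigr)\to0\qquad P\text{-a.s.}$$

**Proof.** Let $\mathcal G$ be a countable, uniformly dense set of continuous functions $\Omega\to[0,1]$, each depending on finitely many coordinates. For a finite non-empty set $S$ of indices, define the *conflict*
$$c_S(h):=\min_{F\in\mathcal P}\sum_{k\in S}\operatorname{dist}\bigl(F,M_k(h)\bigr).$$
The distance $\|F-Q\|$ is the supremum of $\int g\,\mathrm dF-\int g\,\mathrm dQ$ over continuous $g:\Omega\to[0,1]$. By the minimax theorem [14], a minimum over a compact convex set and a supremum over a convex set can be interchanged for a function that is affine and continuous in each variable. Applying this with the compact convex set $\mathcal P\times\prod_{k\in S}M_k(h)$, we obtain
$$c_S(h)=\sup_{g\in\mathcal G^S}\ \min_{\omega'\in\Omega}\ \sum_{k\in S}\bigl(g_k(\omega')-\overline M_k(h,g_k)\bigr).\tag{9}$$

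For each $S$ and each positive integer $r$, Skeptic keeps accounts $\mathcal K_{k,S,r}$, $k\in S$, starting at 1. Whenever $c_S(h)>1/r$ and no $(S,r)$-bet is outstanding, he places one. For this he takes the first $g$, in a fixed enumeration of $\mathcal G^S$, for which the minimum in (9) exceeds $1/r$. The bet is settled at the first later time at which the continuation $\omega'$ has been observed on all coordinates that $g$ depends on. Account $k$ is then multiplied by $1+\lambda X_k$, where
$$X_k:=g_k(\omega')-\overline M_k(h,g_k)\in[-1,1],\qquad\lambda:=\frac1{2r|S|}.$$
Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, each settlement increases $\sum_{k\in S}\ln\mathcal K_{k,S,r}$ by at least $\lambda/r-\lambda^2|S|=\lambda/(2r)$. Every bet is settled in finite time. Hence, on every sequence $\omega$,
$$c_S(\omega^n)>1/r\text{ infinitely often}\ \Longrightarrow\ \mathcal K_{k,S,r}\text{ is unbounded for some }k\in S.\tag{10}$$

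Fix positive numbers $p_{S,r}$ summing to 1. Let $\mathcal K^*_{k,S,r}(h)\le(3/2)^{|h|}$ be the largest value the account has had up to $h$, and put
$$U_k(h):=k+\sum_{(S,r):\,k\in S}p_{S,r}\sqrt{\mathcal K^*_{k,S,r}(h)}.$$
The bets are Borel and are placed at stopping times. So if $P$ agrees with $M_k$, the values of $\mathcal K_{k,S,r}$ after successive settlements (kept constant after the last one, if there is a last) form a non-negative supermartingale. By the maximal inequality, their supremum exceeds $x$ with probability at most $1/x$. Its square root therefore has expectation at most 2, and $\sup_nU_k(\omega^n)<\infty$ with $P$-probability one.

Forecaster chooses $F_n$ to minimize
$$\Psi_n(F):=\sum_ke^{-U_k(\omega^n)}\operatorname{dist}\bigl(F,M_k(\omega^n)\bigr).$$
This function is lower semicontinuous on $\mathcal P$, so the minimum is attained. (The choice can be made Borel by [3], but the proof does not use this.)

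Fix $\omega$ and let $G:=\{k\mid\sup_nU_k(\omega^n)<\infty\}$. For $k\notin G$, the non-decreasing sequence $U_k(\omega^n)$ tends to infinity. Fix $m$ and put $S:=G\cap\{1,\ldots,m\}$. By (10), $c_S(\omega^n)\to0$, with the convention $c_\emptyset=0$. Also
$$\Psi_n(F_n)\le c_S(\omega^n)+\sum_{k\le m,\ k\notin G}e^{-U_k(\omega^n)}+\sum_{k>m}e^{-k}.$$
Letting $n\to\infty$ and then $m\to\infty$ shows that $\Psi_n(F_n)\to0$. Consequently $\operatorname{dist}(F_n,M_k(\omega^n))\to0$ for every $k\in G$. We have seen that $k\in G$ almost surely under any $P$ agreeing with $M_k$. ∎

## 8 Further research

Theorem 3 rests on a fixed-point theorem and a passage to a subsequence, and gives no way of computing the representatives. It would be interesting to know when computable models have a computable defensive prior. We also do not know whether the forecasts of Theorem 6 can be generated by a single sequence of one-step kernels, assuming that the models are consistent under conditioning. Finally, one can ask whether σ-compactness in Theorem 4 may be replaced by the existence of a consistent estimator. A positive answer would mean that, for discrete observations, whatever can be estimated consistently can be estimated consistently by a Bayesian.

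## References

1. A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.
2. D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Annals of Mathematical Statistics*, 33:882–886, 1962.
3. L. D. Brown and R. Purves. Measurable selections of extrema. *Annals of Statistics*, 1:902–912, 1973.
4. T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.
5. J. L. Doob. Application of the theory of martingales. In *Le calcul des probabilités et ses applications*, pages 23–27. CNRS, 1949.
6. D. A. Freedman. On the asymptotic behavior of Bayes' estimates in the discrete case. *Annals of Mathematical Statistics*, 34:1386–1403, 1963.
7. S. Garrabrant, T. Benson-Tilsen, A. Critch, N. Soares, and J. Taylor. Logical induction. arXiv:1609.03543, 2016.
8. P. Grünwald, R. de Heide, and W. Koolen. Safe testing. *Journal of the Royal Statistical Society B*, 86:1091–1128, 2024.
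9. P. J. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1:251–263, 1973.
10. V. Kosoy. Forecasting using incomplete models. arXiv:1705.04630, 2017.
11. L. A. Levin. Uniform tests of randomness. *Soviet Mathematics Doklady*, 17:337–340, 1976.
12. D. Ryabko. On finding predictors for arbitrary families of processes. *Journal of Machine Learning Research*, 11:581–602, 2010.
13. L. Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4:10–26, 1965.
14. M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.
15. V. Vovk, I. Nouretdinov, A. Takemura, and G. Shafer. Defensive forecasting for linear protocols. In *Algorithmic Learning Theory*, 2005.

## A Relative entropy

We use three standard facts [4]: the chain rule, the joint convexity of relative entropy, and Pinsker's inequality $2\|Q-R\|^2\le D_\infty(Q\,\|\,R)$, together with its analogue for a single observation. As in §5, $b_k(v):=\nu_k(v)\,d_k(v,|v|+1;\nu)$.

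**Lemma 2.** *(a) For $\nu\in\mathbf K$, $(k,h)\in\mathbf A$ and $|h|\le m\le\infty$,*
$$\nu_k(h)\,d_k(h,m;\nu)=\sum_{v\in\mathbf T_k:\ h\preceq v,\ |v|<m}b_k(v).$$
*Also $I_{k,\infty}(\nu)\le\ln(1/w_k)$, so all these quantities are finite.*

*(b) For finite $m$, the functions $d_k(h,m;\cdot)$ and $J_m$ are continuous on $\mathbf K$. The $J_m$ increase to $J$, which is convex and lower semicontinuous, with values in $[0,H]$.*

*(c) If $\mu,\nu\in\mathbf K$ differ only in the $k$th coordinate, then*
$$J(\mu)-J(\nu)\le w_k\Bigl(1+\ln\frac1{w_k}-I_{k,\infty}(\nu)\Bigr).$$

**Proof.** (a) For finite $m$ this is the chain rule, and the case $m=\infty$ follows by monotone convergence. The bound follows from $\xi\ge w_k\nu_k$.

(b) For finite $m$,
$$\nu_k(h)\,d_k(h,m;\nu)=\sum_{v\in\mathbf T_k:\ h\preceq v,\ |v|=m}\nu_k(v)\ln\frac{\nu_k(v)}{\xi(v)}-\nu_k(h)\ln\frac{\nu_k(h)}{\xi(h)}.$$
For $v\in\mathbf T_k$, both $\nu_k(v)$ and $\xi(v)$ are continuous and positive on $\mathbf K$. The term of the sum indexed by $v$ is bounded in absolute value by $\xi(v)\max_{0\le x\le1/w_k}|x\ln x|$. The series $\sum_{|v|=m}\xi(v)=1$ converges uniformly on $\mathbf K$ by Dini's theorem. Hence $d_k(h,m;\cdot)$ is continuous.

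Since $H<\infty$, the series defining $J_m$ converges uniformly, so $J_m$ is continuous. It is convex because $\xi$ is affine in $\nu$. By (a), the $J_m$ increase to $J\le H$, which gives the remaining claims.

(c) Let $\bar\mu:=\sum_jw_j\mu_j$. For every $R\in\mathcal P$ and finite $m$,
$$\sum_jw_jD_m(\mu_j\,\|\,R)=J_m(\mu)+D_m(\bar\mu\,\|\,R)\ge J_m(\mu).$$
Take $R:=(1-w_k)\xi+w_k\mu_k$, where $\xi$ is the mixture of $\nu$. Then $D_m(\mu_k\,\|\,R)\le\ln(1/w_k)$, and for $j\ne k$,
$$D_m(\mu_j\,\|\,R)\le I_{j,\infty}(\nu)+\ln\frac1{1-w_k}.$$
Since $(1-w_k)\ln\frac1{1-w_k}\le w_k$, summation gives
$$J_m(\mu)\le J(\nu)-w_kI_{k,\infty}(\nu)+w_k+w_k\ln\frac1{w_k}.$$
Letting $m\to\infty$ completes the proof. ∎
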